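# Visual Error for a Curve and Its Derivatives: Three Orders at Once, but Not Four

Claude

*Autonomous unpublished manuscript*

Visual error measures how far the graph of an estimate strays, in the plane, from the graph of the true curve. Applied also to derivatives, it penalizes false slopes and false bends. We ask when one estimate can be visually rate optimal for several derivatives together. The setting is a periodic curve in Gaussian white noise, with error measured at the worst point of the estimate. When no bound is placed on the derivatives, joint optimality is possible exactly when the orders involved differ by at most two. For a wider pair of orders, we find the exact exponent left to the lower one when the higher is estimated optimally. Any estimator can be made visually optimal in height, slope, and curvature without harming its sup norm rate on Hölder classes of order at least one. From the third derivative on, polynomial visual accuracy has a polynomial cost in sup norm, which we determine for curves with that derivative bounded.

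KEY WORDS: Derivative estimation; Minimax rate; Nonparametric curve estimation; Qualitative smoothing.

## 1. INTRODUCTION

A smooth of noisy data is read for its shape: where it is high, where it rises, and where it bends. Marron and Tsybakov (1995) argued that the usual norms judge such a picture poorly, and replaced vertical distance by planar distance between graphs. They also showed, with an example of C. J. Stone, that nearby graphs can differ in shape. As a remedy, which they credited to a conversation with F. Natterer, they suggested applying their criteria to the derivatives as well.

This raises a basic question. *Can a single curve be drawn so that each of its derivatives is visually as accurate as the data allow?* On classical smoothness classes the corresponding question is easy, because one bandwidth gives the optimal rate for every derivative (Stone 1982). Under visual error, each derivative calls for a bandwidth of a different order.

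We work in Gaussian white noise on the circle, with sample size $n$, and put $N=n/\log n$. Error is the largest distance from a point of the estimated graph to the true graph. For the $j$th derivative alone, assumed continuous but otherwise arbitrary, the best rate is $N^{-1/(2j+3)}$. Table 1 shows what happens to the curve itself when one of its derivatives must be estimated at that rate.

*Table 1. Best Exponents of Visual Error, Over All Estimators*

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| The $k$th derivative alone | 1/5 | 1/7 | 1/9 | 1/11 |
| The curve alone | 1/3 | 1/3 | 1/3 | 1/3 |
| The curve, with its $k$th derivative optimal | 1/3 | 1/3 | 25/117 | 5/33 |

The answer has two parts.

1. Height, slope, and curvature are compatible, as are any three consecutive orders. With high probability, one estimate shows only heights, slopes, and curvatures that the true curve nearly attains nearby, each with its own optimal tolerance.
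2. Orders that differ by three or more are incompatible. This holds for all estimators, linear or not.

Section 2 defines the criteria, and Section 3 explains the threshold informally. Section 4 states the theorems, including the cost of visual accuracy in sup norm and a barrier for the integrated criteria. Proofs are in the Appendix.

The rate for a single order rests on a known idea, that a positive local average of a continuous function is one of its values. Schmidt-Hieber, Munk, and Dümbgen (2013) used it to construct confidence rectangles that meet the graph of a derivative; see also Chaudhuri and Marron (1999) and Dümbgen and Spokoiny (2001). Such statements for different orders need not describe one curve.

Among results for a single curve, Donoho (1995) showed that soft thresholding inflates a range of Besov norms by at most a constant factor. Davies, Kovac, and Meise (2009) obtained the factor one for a chosen derivative, by minimizing its sup norm over a confidence region, in the spirit of Donoho (1988). Our estimate has the factor one, up to a vanishing additive term, locally, from above and below, and for three orders together. Its construction uses the double envelope of Lasry and Lions (1986), which also underlies Ilmanen's insertion lemma (see Bernard 2010). Visual error in another setting, hazard estimation, was studied by Gefeller and Hjort (2026).

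## 2. VISUAL CRITERIA FOR DERIVATIVES

Curves have period 1, and $C^k$ denotes those with $k$ continuous derivatives. Let $G_f\subset\mathbb R^2$ be the graph of $f$. The asymmetric criteria of Marron and Tsybakov are
$$
\mathrm{VE}_p(g\to f)=\Big[\int_0^1\operatorname{dist}\big((x,g(x)),G_f\big)^p\,dx\Big]^{1/p},
$$
with a supremum when $p=\infty$. They increase with $p$. For an estimate $\hat f$, write
$$
V_j=\mathrm{VE}_\infty(\hat f^{(j)}\to f^{(j)}),\qquad r_j=N^{-1/(2j+3)}.
$$
This direction penalizes features that the estimate invents. The reverse direction cannot be controlled along with it without smoothness bounds, because a very thin spike leaves no trace in the data.

Let $u^{[\delta]}(x)$ and $u_{[\delta]}(x)$ be the maximum and minimum of a continuous function $u$ on $[x-\delta,x+\delta]$. Write
$$
g\lhd_\delta u\quad\text{when}\quad u_{[\delta]}-\delta\le g\le u^{[\delta]}+\delta .
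$$
By the intermediate value theorem,
$$
\mathrm{VE}_\infty(g\to u)\le\delta\ \Longrightarrow\ g\lhd_\delta u\ \Longrightarrow\ \mathrm{VE}_\infty(g\to u)\le\sqrt2\,\delta. \tag{1}
$$
Also, $g\lhd_\delta u$ and $u\lhd_{\delta'}f$ imply $g\lhd_{\delta+\delta'}f$.

These bounds have a direct qualitative meaning. Suppose that $V_1\le\delta$, and that $\hat f'$ exceeds $\delta$ at one point and falls below $-\delta$ more than $2\delta$ to its right. Then $f$ has a mode within $\delta$ of the interval between the two points. The error $V_2$ certifies inflection points in the same way.

Let $K$ be a smooth probability density on $[-1,1]$, and put $K_h=K(\cdot/h)/h$. Then $K_h*u\lhd_h u$ for every continuous $u$. A kernel estimate therefore has $V_j$ of order at most
$$
h+N^{-1/2}h^{-j-1/2},
$$
however large or irregular $f^{(j)}$ may be. The best choice is $h=r_j$, which depends on $j$.

## 3. WHY THE THIRD DERIVATIVE IS DIFFERENT

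Suppose that the data are consistent with one curve satisfying $f^{(k)}\le B$, and with another satisfying $f^{(k)}\ge-B$. Either might be true, so a visually accurate estimate must nearly obey both inequalities. Yet no curve consistent with the data need obey both.

For $k=2$, a concave envelope followed by a convex envelope, each taken relative to a suitable parabola, produces a nearby curve that does. The main work in the positive result is to let the bounds vary with location while also respecting slope bounds, which are known at a different resolution.

For $k\ge3$, let $f^{(k)}$ switch from $-B$ to $B$. Add a narrow wiggle just to the right of the switch, so that only the upper bound fails. A wiggle with the same low-order moments can instead be put just to the left, so that only the lower bound fails. The two curves differ only near the switch, and the data cannot separate them. But both wiggles put a small step into $f^{(k-2)}$, in a direction that a curve obeying both bounds cannot follow. Omitting the step causes an error that grows like distance to the power $k-2$. For $k=2$ there is no growth. For larger $k$, the estimate must either accept this error or guess the side.

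## 4. MATHEMATICAL ANALYSIS

The following assumptions hold throughout.

A1. We observe $dY(x)=f(x)\,dx+n^{-1/2}dW(x)$ on $[0,1]$, where $W$ is standard Brownian motion and $f$ is continuous with period 1.

A2. Estimates are periodic and have as many continuous derivatives as the criteria in question require.

Rates for a list of errors are *jointly attainable* over a class if, for one sequence of estimators, each error divided by its rate is $O_p(1)$ uniformly over the class.

**Theorem 1.** (a) Over $C^\infty$, no rate $o(r_j)$ is attainable for $V_j$, and no rate $o(n^{-1/(2j+3)})$ is attainable for $\mathrm{VE}_1(\hat f^{(j)}\to f^{(j)})$.

(b) Let $J$ be a finite set of nonnegative integers, with least element $i$ and greatest element $k$. The rates $r_j$ for $V_j$, $j\in J$, are jointly attainable over $C^k$ if and only if
$$
k-i\le2 .
$$
In that case there is an estimator such that
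$$
\inf_{f\in C^k}P_f\{V_j\le Cr_j\text{ for all }j\in J\}\ge1-1/n
$$
for $n\ge n_0$, where $C$ and $n_0$ depend only on $k$.

For orders 0, 1, and 2, this protection can be added to any estimator. Let $\Sigma(\beta,R)$ contain the curves whose derivative of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$.

**Theorem 2.** For every continuous estimate $\tilde f$ there is a smooth estimate $\hat f$ such that, for all large $n$, the following hold with probability at least $1-1/n$.

(a) For $j=0,1,2$, if $f\in C^j$, then $V_j\le Cr_j$. The constant $C$ is absolute.

(b) If $f\in\Sigma(\beta,R)$ with $\beta\ge1$, and $n\ge n_0(\beta,R)$, then
$$
\|\hat f-f\|_\infty\le2\|\tilde f-f\|_\infty+C(\beta,R)\,N^{-\beta/(2\beta+1)}. \tag{2}
$$

The construction uses neither $\beta$ nor $R$, and the last term of (2) is the minimax rate. Thus an adaptive estimator, such as wavelet shrinkage (Donoho, Johnstone, Kerkyacharian, and Picard 1995), keeps its sup norm rates on these classes while gaining property (a).

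The next result gives the price of a wider pair of orders, to within a logarithmic factor.

**Theorem 3.** Let $i\ge0$ and $d=k-i\ge3$, and put
$$
\gamma=\frac1{2k+3}\cdot\frac{(2k+1)d+4}{(2k-3)d+4}. \tag{3}
$$
Over $C^k$, the rate $r_k$ for $V_k$ is jointly attainable with the rate $N^{-\gamma}$ for $V_i$. It is not jointly attainable with the rate $N^{-\gamma}/\log n$ for $V_i$.

Clearing denominators shows that $\gamma<1/(2i+3)$ exactly when $d>2$. So Theorem 3 contains the "only if" part of Theorem 1(b).

The conflict also occurs on a standard smoothness class. There we obtain the trade-off without a logarithmic gap.

**Theorem 4.** Let $k\ge2$, and let $r_k\le\eta_n\le n^{-a}$ for some fixed $a>0$. Over $\{f\in C^k:\|f^{(k)}\|_\infty\le1\}$, the rate $\eta_n$ for $V_k$ is jointly attainable with the rate
$$
N^{-k/(2k+1)}\,\eta_n^{-(k-2)/2} \tag{4}
$$
for $\|\hat f-f\|_\infty$, and with no rate of smaller order.

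The first factor of (4) is the usual minimax rate. The second is the cost of visual accuracy, and it equals one when $k=2$.

Finally, averaging the distances, as in the criterion $\mathrm{VE}_2$ that Marron and Tsybakov preferred, does not remove the barrier.

**Theorem 5.** Let $k\ge3$, $1\le p\le\infty$, and $n^{-1/4}\le\eta_n\to0$. Suppose that the rates $\varepsilon_n$ for $\mathrm{VE}_p(\hat f\to f)$ and $\eta_n$ for $\mathrm{VE}_p(\hat f^{(k)}\to f^{(k)})$ are jointly attainable over $\{f\in C^\infty:\|f'\|_\infty\le1\}$. Then
$$
\liminf_{n\to\infty}n^2\varepsilon_n^6\eta_n>0 .
$$

For finite $p$, a kernel estimate attains $\varepsilon_n=n^{-1/3}$. Theorem 5 shows that no estimator with this rate has a third derivative that is uniformly visually consistent on the class. Together with Theorem 1, it shows for every $p$ that the orders $0,\dots,k$ can be optimized together over $C^k$, up to logarithmic factors, if and only if $k\le2$.

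## 5. CONCLUSION

In the periodic white noise model, the proposal to apply visual error to derivatives has a sharp limit.

1. Visual accuracy in height, slope, and curvature can be required of one estimate. It costs nothing in visual rate, or in sup norm rate on Hölder classes with $\beta\ge1$.
2. Requiring the optimal visual rate for a higher derivative makes the curve itself polynomially worse.

The lower bound for the exponent (3) uses a pattern that runs around the whole circle, and we do not claim that exponent on an interval. We have not studied constants or efficient computation.

## APPENDIX: PROOFS OF THE THEOREMS

### Notation and Two Lemmas

Throughout, $n$ is large. Constants $c,C>0$ do not depend on $n$ or $f$. We round each $r_j$ up so that $1/r_j$ is an integer.

Take $K$ smooth, even, nonincreasing on $[0,1]$, supported in $[-1,1]$, and such that $\sum_{\nu\in\mathbb Z}K(x-\nu)=1$. Let $H$ be a smooth kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,k$. Each choice of a function from the data can be made measurable by allowing slack in the required inequalities and taking the first suitable trigonometric polynomial with rational coefficients.

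Extend $dW$ periodically. The reflection principle and a union bound give an event $\Omega$, of probability at least $1-1/n$, on which
$$
|W(x)-W(y)|\le C\{\max(|x-y|,1/n)\log n\}^{1/2}\qquad(|x-y|\le1).
$$
On $\Omega$, integration by parts gives
$$
\Big|n^{-1/2}\int\psi\,dW\Big|\le C(\rho/N)^{1/2}\int|\psi'| \tag{A.1}
$$
for every smooth $\psi$ supported in an interval of length $2\rho$, where $1/n\le\rho\le1/2$.

Fix an order $s\ge0$ and a bandwidth $v\in[1/n,1/2]$. Put
$$
F=(K_v*dY)^{(s)},\quad u=(K_v*f)^{(s)},\quad \sigma(\rho)=N^{-1/2}\rho^{-s-1/2},\quad h_j=r_{s+j}.
$$
Note that $\sigma(h_j)\le h_j^{j+1}$. Define the translation invariant seminorm
$$
\|e\|_{(\rho)}=\sup_{y,\psi}\Big|\rho^{-1}\int e(x)\,\psi\big((x-y)/\rho\big)\,dx\Big|,
$$
where $\psi$ is smooth, supported in $[-1,1]$, and has derivatives of orders $0,\dots,s+1$ bounded by one. By (A.1), on $\Omega$,
$$
\|u-F\|_\infty<C\sigma(v),\qquad \sup_{1/n\le\rho\le1/2}\|u-F\|_{(\rho)}/\sigma(\rho)<C. \tag{A.2}
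$$

The first lemma supplies four curves close to the data. Each obeys one of the four inequalities that we need.

**Lemma 1.** There are smooth periodic functions $U_j^\pm$, $j=1,2$, computed from the data, with
$$
\|U_j^\pm-F\|_\infty\le C\sigma(v),\qquad \|U_j^\pm-F\|_{(\rho)}\le C\sigma(\rho)\quad(1/n\le\rho\le h_j), \tag{A.3}
$$
and such that, on $\Omega$,
$$
(U_j^+)^{(j)}\le(u^{(j)})^{[2h_j]}+Ch_j,\qquad (U_j^-)^{(j)}\ge(u^{(j)})_{[2h_j]}-Ch_j. \tag{A.4}
$$

The second lemma is deterministic. It merges four such curves into one.

**Lemma 2.** Let $1/h$ be an integer, and let $b,t>0$. Let $F,P^\pm,Q^\pm$ be smooth periodic functions, and let $l,L,m,M$ be continuous periodic functions with $m\le M$. Suppose that
$$
(P^+)'\le L,\quad (P^-)'\ge l,\quad (Q^+)''\le M,\quad (Q^-)''\ge m .
$$
Suppose also that each $U\in\{P^\pm,Q^\pm\}$ satisfies
$$
\|U-F\|_\infty\le b,\qquad \|K_h*(U-F)'\|_\infty\le t .
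$$
Then there is a smooth periodic $g$ with $\|g-F\|_\infty\le19b$ and
$$
l_{[11h]}-4t\le g'\le L^{[11h]}+4t,\qquad m_{[11h]}\le g''\le M^{[11h]}.
$$

Both lemmas are proved at the end of the Appendix. To combine them, take $P^\pm=U_1^\pm$, $Q^\pm=U_2^\pm$, and
$$
\begin{aligned}
L&=(P^+)', & M&=((Q^+)'')^{[h_2]}+Ch_2,\\
l&=(P^-)', & m&=((Q^-)'')_{[h_2]}-Ch_2.
\end{aligned} \tag{A.5}
$$
For large $C$, (A.3) at $\rho=h_2$ gives $m\le K_{h_2}*F''\le M$. By (A.3) at $\rho=h_1$, Lemma 2 applies with $h=h_1$, $t=Ch_1$, and $b=C\sigma(v)$. It yields a smooth periodic statistic $G$ such that, on $\Omega$,
$$
\|G-F\|_\infty+\|G-u\|_\infty\le C\sigma(v),\qquad G'\lhd_{Cr_{s+1}}u',\qquad G''\lhd_{Cr_{s+2}}u''. \tag{A.6}
$$

### Upper Bounds in Theorems 1, 3, and 4

*Theorem 1(b).* Take $s=i$ and $v=r_i$, so that $\sigma(v)\le r_i$. If $i=0$, put $\hat f=G$. Otherwise let $\hat f$ be a periodic $i$-fold primitive of $G-\int_0^1G$. In that case $u$ has mean zero, so the constant subtracted is at most $Cr_i$ on $\Omega$. Since $u^{(j-i)}\lhd_v f^{(j)}$ for $j\in J$, the claim follows from (A.6) and (1).

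*A correction at low frequencies.* Now let $s=k-2\ge1$. Suppose that a smooth periodic statistic $F_0$ satisfies $\|G-F_0^{(s)}\|_\infty\le Cb$ on $\Omega$. Let $Z$ be periodic with $Z^{(s)}=G-F_0^{(s)}-\int_0^1G$, so that $\|Z^{(s)}\|_\infty\le Cb$. For $w>0$, put
$$
\hat f=F_0+Z-H_w*Z .
$$
Taylor's formula and the identity $\hat f^{(k)}=G''-(H_w)''*Z^{(s)}$ give
$$
\|\hat f^{(j)}-F_0^{(j)}\|_\infty\le Cbw^{s-j}\quad(j\le s),\qquad \|\hat f^{(k)}-G''\|_\infty\le Cbw^{-2}. \tag{A.7}
$$
In particular, (A.6) implies that $V_k\le C(r_k+v+bw^{-2})$ on $\Omega$.

*Theorem 3.* Put $\varepsilon=N^{-\gamma}$, $\eta=N^{-1/(2k+3)}$, and $b=N^{-1/2}\varepsilon^{3/2-k}$. Formula (3) is equivalent to
$$
b=\varepsilon^{2/d}\eta^{1-2/d}, \tag{A.8}
$$
and it implies that $r_i\ll\varepsilon\ll\eta$. Take $v=\varepsilon$, so that $\sigma(v)=b$. Take also $F_0=K_\varepsilon*dY$ and $w=(b/\eta)^{1/2}$. Then $V_k\le C\eta$, and $bw^{d-2}=\varepsilon$. By (A.1),
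$$
\|F_0^{(i)}-K_\varepsilon*f^{(i)}\|_\infty\le CN^{-1/2}\varepsilon^{-i-1/2}\le C\varepsilon .
$$
Now (A.7) with $j=i$ gives $V_i\le C\varepsilon$.

*Theorem 4.* Take $s=k-2$ and $v=N^{-1/(2k+1)}$, so that $\sigma(v)=v^2$. Since $K$ is even, $\|u-f^{(s)}\|_\infty\le v^2$. For $k=2$, the estimate $G$ therefore suffices.

For $k\ge3$, take $F_0=H_v*dY$. By (A.1) and Taylor's formula, $\|F_0^{(j)}-f^{(j)}\|_\infty\le Cv^{k-j}$ for $j\le s$. So (A.7) applies with $b=v^2$ and $w=v\eta_n^{-1/2}$. It gives $V_k\le C\eta_n$ and $\|\hat f-f\|_\infty\le Cv^2w^{k-2}$, which is (4). ∎

### Proof of Theorem 2

Take $s=0$ and $v=r_0$, with the bounds (A.5). For a large absolute constant $C_*$, put $\delta_j=C_*r_j$. Let $\mathcal A$ be the set of smooth periodic $g$ with $\|g-F\|_\infty<\delta_0$ and
$$
l_{[\delta_1]}-\delta_1<g'<L^{[\delta_1]}+\delta_1,\qquad m_{[\delta_2]}-\delta_2<g''<M^{[\delta_2]}+\delta_2 .
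$$
This set depends only on the data, and it contains $G$. By (A.2) and (A.4), all its members satisfy (a) on $\Omega$. Choose $\hat f\in\mathcal A$ to minimize $\|\hat f-\tilde f\|_\infty$ to within $1/n$.

For (b), work on $\Omega$ and put $a=N^{-1/(2\beta+1)}$, so that $\sigma(a)=a^\beta$. In this proof $C$ is absolute, while the terms $O(\cdot)$ and $o(\cdot)$ may depend on $(\beta,R)$.

The smooth function $u=K_{r_0}*f$ lies in $\Sigma(\beta,R)$, and $\|u-f\|_\infty=O(r_0^{\min(\beta,2)})=O(a^\beta)$. By the triangle inequality, it suffices to find $g\in\mathcal A$ with
$$
\|g-u\|_\infty=O(a^\beta). \tag{A.9}
$$
For $\beta=1$, every member of $\mathcal A$ qualifies. For $\beta>1$, (A.9) and (A.2) imply $\|g-F\|_\infty<\delta_0$ for large $n$. Only the derivative bounds then need checking. By (A.2) and (A.3),
$$
\|U_j^\pm-u\|_{(\rho)}\le C\sigma(\rho)\qquad(1/n\le\rho\le r_j). \tag{A.10}
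$$

*Case $1<\beta\le2$.* Here $a\le r_1$. Apply Lemma 2 to the center $K_a*u$ and the four curves $K_a*U_j^\pm$, with bounds $l_{[a]},L^{[a]},m_{[a]},M^{[a]}$. By (A.10), we may take $h=r_1$, $t=Cr_1$, and $b=Ca^\beta$. Since $\|K_a*u-u\|_\infty=O(a^\beta)$, the resulting $g$ satisfies (A.9) and belongs to $\mathcal A$.

*Case $\beta>3$.* For any $\beta>2$, symmetry of $K$ gives $\|u'-K_{r_1}*u'\|_\infty=o(r_1)$. With (A.10), this yields
$$
l_{[r_1]}-Cr_1\le u'\le L^{[r_1]}+Cr_1. \tag{A.11}
$$
For $\beta>3$, the same argument gives $m_{[r_2]}-Cr_2\le u''\le M^{[r_2]}+Cr_2$. Hence $u$ itself belongs to $\mathcal A$.

*Case $2<\beta\le3$.* Here $a\le r_2$. Comparing $u''$ with $K_a*u''$ and using (A.10), we get
$$
u''\le M^{[a]}+O(a^{\beta-2}).
$$
For $x<z<y$, let $\varphi$ be the tent function on $[x,y]$ whose slope drops by one at $z$. Let $\kappa$ be a smooth cutoff with values in $[0,1]$ and $j$th derivative $O(a^{-j})$. Choose it to vanish within $2a$ of the complement of $[x,y]$ and to equal one beyond distance $3a$.

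Put $\varphi_1=K_a*(\kappa\varphi)$. Concavity of $\varphi$ on $[x,y]$ gives $0\le\varphi_1\le\varphi$. Moreover $\int(\varphi-\varphi_1)\le9a^2$, and the measure $(\kappa\varphi)''$ has total variation at most $C$. Since $(Q^+)''\le M^{[a]}$,
$$
\begin{aligned}
\int\varphi\,(u''-M^{[a]})&\le\int(\varphi-\varphi_1)(u''-M^{[a]})+\int\varphi_1\,(u-Q^+)''\\
&\le O(a^\beta)+C\|K_a*(u-Q^+)\|_\infty=O(a^\beta).
\end{aligned}
$$

Let $\Psi''=M^{[a]}$. The left side is the height at $z$ of the chord of $u-\Psi$ over $[x,y]$, measured above the graph. Hence the least concave majorant of $u-\Psi$ exceeds it by $O(a^\beta)$. Add $\Psi$ to this majorant. The sum is periodic, because $\Psi(\cdot+1)-\Psi$ is affine. After mollification at a sufficiently small scale, it is within $O(a^\beta)$ of $u$ and has second derivative at most $M^{[2a]}$.

In the same way we obtain a smooth periodic curve within $O(a^\beta)$ of $u$ with second derivative at least $m_{[2a]}$. Use these two curves as $Q^\pm$ in Lemma 2, with $F=P^\pm=u$, $l=L=u'$, and $h=r_1$. Since $a^\beta=o(r_1^2)$, we may take $t=r_1$. By (A.11), the resulting $g$ belongs to $\mathcal A$, and it satisfies (A.9). ∎

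### Lower Bounds

Suppose that rates claimed to be unattainable are attained. Then, for a fixed $C'$ and all large $n$, the errors are at most $C'$ times those rates with probability at least $3/4$, for every $f$ in the class. Call such an outcome $g=\hat f$ *good*. In each case we show that a good outcome reveals more than the data can.

We use families $f_\tau=f_*+\sum_{\nu=1}^T\tau_\nu e_\nu$, with independent uniform signs $\tau_\nu$ and $T\to\infty$. The $e_\nu$ have nonoverlapping supports and a common value of $\lambda=\sqrt n\,\|e_\nu\|_2$. Independent variables $X_\nu\sim N(\tau_\nu\lambda,1)$ are sufficient for $\tau$. Two facts follow.

(T1) If $\lambda^2\le\log T$, the probability of recovering all signs tends to zero. Indeed, it is at most $\Phi(\lambda)^T$, where $\Phi$ is the normal distribution function.

(T2) If $\lambda^2\log T\to0$, a rule that chooses an index from the data and guesses its sign is right with probability tending to $1/2$. Indeed, the posterior log odds $2\lambda X_\nu$ tend to zero in probability, uniformly in $\nu$.

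*Theorem 1(a).* Let $\psi$ be smooth, supported in $[-1,1]$, and equal to $x^j/j!$ on $[-1/2,1/2]$. With $1/h$ an even integer, take $f_*=0$ and $e_\nu(x)=h^{j+1}\psi(x/h-2\nu)$. Then $f_\tau^{(j)}=\tau_\nu h$ within $h/2$ of $2\nu h$, and $\lambda^2=Cnh^{2j+3}$.

If $V_j<h/2$, the signs of $g^{(j)}(2\nu h)$ recover $\tau$. For $h\sim cr_j$ with $c$ small, this contradicts (T1).

For $\mathrm{VE}_1$, take $h\sim cn^{-1/(2j+3)}$, with $c$ so small that any guess of a given $\tau_\nu$ is wrong with probability at least $1/3$. Guess the majority sign of $g^{(j)}$ within $h/4$ of $2\nu h$. Each wrong guess contributes at least $h^2/16$ to $\mathrm{VE}_1$. A good outcome thus has a fraction $o(1)$ of wrong guesses. The expected fraction is then at most $1/4+o(1)$, a contradiction.

*The switching family.* Choose a smooth $\theta$ supported in $[1/2,1]$, with $|\theta|\le1$, whose moments of orders $0,2,3,\dots,k$ vanish and whose first moment $\mu$ is positive. Choose a smooth, odd, nondecreasing $\zeta$ that equals $\operatorname{sign}x$ for $|x|\ge\delta$, where $\delta<1/2$ and $\delta^2\le\mu/4$. Put
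$$
\zeta_+(x)=\zeta(x)+\theta(x),\qquad \zeta_-(x)=\zeta(x)-\theta(-x).
$$
Then $-1\le\zeta_+\le2$ and $-2\le\zeta_-\le1$. Also,
$$
\int x\,(\zeta-\operatorname{sign})\ge-\mu/4,\qquad \int x\,(\zeta_\pm-\operatorname{sign})\ge3\mu/4. \tag{A.12}
$$
The moments of $\zeta_+-\zeta_-$ vanish through order $k$. So this difference is the $k$th derivative of a smooth function on $[-1,1]$ with integral zero.

Let $1/\ell$ be an even integer, let $v<\ell/2$, and put $q(x)=\operatorname{sign}\sin(\pi x/\ell)$. Define $q_\tau$ by changing $q$ within distance $v$ of each switch. At the upward switch $x_\nu=2\nu\ell$, use $\zeta_{\tau_\nu}((x-x_\nu)/v)$. At a downward switch $y$, use $-\zeta((x-y)/v)$.

For $B>0$, let $f_\tau$ be the periodic function of mean zero with $f_\tau^{(k)}=Bq_\tau$. This family has the form above, with $e_\nu$ supported within $v$ of $x_\nu$, and
$$
T=1/(2\ell),\qquad \|e_\nu^{(j)}\|_\infty\le CBv^{k-j}\ \ (j\le k),\qquad \lambda^2=CnB^2v^{2k+1}. \tag{A.13}
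$$
The derivative $f_\tau^{(k)}$ exceeds $B$ only within $v$ of points $x_\nu$ with $\tau_\nu=+$. It falls below $-B$ only within $v$ of those with $\tau_\nu=-$.

If $\varphi q\ge0$, then $\int|\varphi|=\int\varphi q$. Hence every $g\in C^k$ satisfies
$$
B\int\varphi\,(q_\tau-q)\le\Big|\int\varphi\,(f_\tau-g)^{(k)}\Big|+\int|\varphi|\,(|g^{(k)}|-B)_+ , \tag{A.14}
$$
with integrals over one period.

Twice we take $\ell=w$ and $\varphi(x)=w\varphi_0(x/w)$. Here $\varphi_0$ is a fixed function with Lipschitz derivative, nonnegative on $[0,1]$, with $\varphi_0(x+1)=-\varphi_0(x)$ and $\varphi_0'(0)>0$. Expanding $\varphi$ at each switch and using (A.12), we find that, when $v/w\to0$,
$$
\int\varphi\,(q_\tau-q)\ge\frac1{2w}\Big\{\tfrac12\mu\varphi_0'(0)v^2-Cv^3/w\Big\}\ge cv^2/w. \tag{A.15}
$$

*Theorem 4.* Put
$$
\eta'=C'\eta_n,\qquad B=1/2,\qquad v=c_1N^{-1/(2k+1)},\qquad w^2=\mu v^2/(8\eta').
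$$
Take $\ell$ between $2(w+\eta')$ and $3(w+\eta')$. All $f_\tau$ belong to the class, and $T\ge n^c$. For small $c_1$, (T1) applies.

Let $\varphi(x)=(x-x_\nu)\kappa((x-x_\nu)/w)$, where $\kappa$ is a smooth cutoff on $[-1,1]$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$. Since $v/w\to0$, the left side of (A.14) is at least $\mu v^2/4$. Also $\int|\varphi|\le w^2$ and $\int|\varphi^{(k)}|\le Cw^{2-k}$.

If $|g^{(k)}|\le B+\eta'$ within $w$ of $x_\nu$, then (A.14) gives $\|g-f_\tau\|_\infty\ge cv^2w^{k-2}$, which is of order (4). So a good outcome has $|g^{(k)}|>B+\eta'$ somewhere within $w$ of every $x_\nu$. Since $V_k\le\eta'$, the sign of $g^{(k)}$ at any such point is $\tau_\nu$. This recovers $\tau$ and contradicts (T1).

*Theorem 3.* Keep $\varepsilon,\eta,b$ from (A.8). Put $\varepsilon'=C'\varepsilon/\log n$ and $\eta'=C'r_k$. Take
$$
v=\varepsilon(\log n)^{-3/4},\qquad B=b/v^2,\qquad \ell=w\sim c_1(b/\eta')^{1/2}.
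$$
Since $\varepsilon\ll\eta$, we have $b\gg\eta^3$, and so $v\ll\eta'\ll w$. By (A.13),
$$
\lambda^2=C(\log n)^{1-3(2k-3)/4}=o(1/\log n),
$$
so (T2) applies.

We use the Euler splines, the extremal functions of the Landau–Kolmogorov inequalities (see Schoenberg 1973). Let $E_0(x)=\operatorname{sign}\sin\pi x$, and let $E_j$ be the primitive of $E_{j-1}$ with period 2 and mean zero. By induction, $E_j(x+1)=-E_j(x)$, and for $j\ge1$ the zeros of $E_j$ are simple and form the set $\mathbb Z+j/2$.

Take $\varphi_0(x)=\pm E_{d-1}(x+(d-1)/2)$, with the sign that makes it positive on $(0,1)$. Its derivative is Lipschitz because $d\ge3$. The distribution $\varphi^{(d)}$ consists of $1/w$ atoms per period, each of size $2w^{2-d}$, at the points $z\in w(\mathbb Z+(d-1)/2)$. These are critical points of $u_*(x)=Bw^dE_d(x/w)$.

Write $u_\tau=f_\tau^{(i)}$. We claim that
$$
\|u_\tau'-u_*'\|_\infty\le Cbw^{d-3},\qquad \|u_\tau''\|_\infty\le CBw^{d-2}.
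$$
First let all signs be $+$, so that both functions have period $2w$. The function $(u_\tau-u_*)^{(d)}=B(q_\tau-q)$ has integral zero around each switch. So $(u_\tau-u_*)^{(d-1)}$ has $L^1$ norm at most $CBv^2=Cb$ on an interval of length $2w$, and $|(u_\tau-u_*)^{(d-2)}|\le Cb$. Each further integration costs a factor of at most $2w$. This proves the first bound, and the second follows in the same way from $|u_\tau^{(d)}|\le2B$. By (A.13), changing signs preserves both bounds.

A good outcome has $V_i\le\varepsilon'$. At each atom $z$, therefore,
$$
|g^{(i)}(z)-u_\tau(z)|\le\varepsilon'+C\varepsilon'bw^{d-3}+C\varepsilon'^2Bw^{d-2}.
$$
Suppose that $|g^{(k)}|\le B+\eta'$ everywhere. Integrate by parts $d$ times in (A.14), use (A.15), and multiply by $w$. This gives
$$
cb\le C\{\varepsilon'w^{2-d}+b\varepsilon'/w+b(\varepsilon'/v)^2+\eta'w^2\}.
$$
The first term in braces is $O(b/\log n)$ by (A.8). The next two are $o(b)$, and the last is asymptotic to $c_1^2b$. For small $c_1$ the inequality fails.

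Thus a good outcome has a point where $|g^{(k)}|>B+\eta'$. Since $V_k\le\eta'\ll w$, the sign of $g^{(k)}$ there is $\tau_\nu$ for the nearest $x_\nu$. This contradicts (T2).

*Theorem 5.* It suffices to treat $p=1$. Suppose that $n^2\varepsilon_n^6\eta_n\to0$ along a subsequence. Choose $\rho\gg\varepsilon_n$ and $D\gg\eta_n$ with $D\le1$ and $n^2\rho^6D\to0$. Since $D\ge n^{-1/4}$, we have $\rho/D\to0$. Take
$$
\ell=w\sim(\rho/D)^{1/k},\qquad B=c_1w^{1-k},\qquad v^2=Dw^2/B .
$$
Use only the two curves $f_+$ and $f_-$ whose signs are all equal. They have period $2w$, so $\|f_\pm'\|_\infty\le1$ for small $c_1$. Because $k\ge3$,
$$
(v/w)^2\le C\rho/w\le C\rho^{2/3}D^{1/3}\to0 .
$$
By (A.13),
$$
n\|f_+-f_-\|_2^2\le Cn\rho^2(v/w)^{2k-3}\le Cn\rho^3D^{1/2}\to0 .
$$
So no test between these curves succeeds with probability $3/4$ under both.

The slope bound gives $\|g-f_\pm\|_1\le\sqrt2\,\mathrm{VE}_1(g\to f_\pm)$. Put $O_\pm=\int(\pm g^{(k)}-B)_+$. For a good outcome, (A.14) and (A.15) with $\varphi_0(x)=\sin\pi x$ give
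$$
O_++O_-\ge cD-CC'w^{-k}\varepsilon_n=(c-o(1))D .
$$
Under $f_+$, the true $k$th derivative is at least $-B$, so $O_-\le C'\eta_n=o(D)$. Under $f_-$, likewise $O_+=o(D)$. Comparing $O_+$ with $O_-$ identifies the curve on every good outcome, a contradiction. ∎

### Proof of Lemma 1

Fix $j\in\{1,2\}$ and put $h=h_j$. Let $\chi_\nu(x)=K(x/h-\nu)$, which is supported in $I_\nu=[(\nu-1)h,(\nu+1)h]$.

For a smooth periodic $e$, let $p_\nu$ be the polynomial of degree less than $j$ for which $\chi_\nu(e^{(j)}-p_\nu)$ has vanishing moments of orders less than $j$. Integration by parts gives
$$
|p_\nu|\le Ch^{-j}\|e\|_{(h)}\quad\text{on }I_\nu. \tag{A.16}
$$
Let $\mathcal I$ denote integration from the left, and put $\mathcal T_\nu e=\mathcal I^j\{\chi_\nu(e^{(j)}-p_\nu)\}$. This function is supported in $I_\nu$, and
$$
\mathcal T_\nu e=\chi_\nu e+\sum_{a=1}^j(-1)^a\binom ja\mathcal I^a(\chi_\nu^{(a)}e)-\mathcal I^j(\chi_\nu p_\nu).
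$$
We claim that
$$
\|\mathcal T_\nu e\|_\infty\le C\|e\|_\infty,\qquad \|\mathcal T_\nu e\|_{(\rho)}\le C\|e\|_{(\rho)}\quad(\rho\le h). \tag{A.17}
$$

The first bound follows directly from the expansion. For the second, let $\xi$ be smooth and supported in an interval of length $2h$, with $|\xi^{(q)}|\le A\rho^{-q}$ for $q\le s+1$. A partition of unity at scale $\rho$ gives
$$
\Big|\int\xi e\Big|\le CAh\|e\|_{(\rho)} .
$$
In particular $\|e\|_{(h)}\le C\|e\|_{(\rho)}$, which with (A.16) controls the polynomial term.

Now integrate the other terms against a test function $\psi_\rho=\psi((\cdot-y)/\rho)$ whose support meets $I_\nu$. The term $\chi_\nu e$ contributes at most $C\rho\|e\|_{(\rho)}$. The term with index $a$ contributes a constant multiple of $\int\xi e$, where
$$
\xi(x)=\chi_\nu^{(a)}(x)\int_x^\infty(z-x)^{a-1}\psi_\rho(z)\,dz .
$$
For this $\xi$ we may take $A=C\rho/h$. This proves (A.17).

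Let $\mathcal C$ be the set of smooth periodic functions that satisfy (A.2) in place of $u$. It always contains $F$, and on $\Omega$ it contains $u$. For each $\nu$ modulo $1/h$, choose $u_\nu\in\mathcal C$ to minimize $\max_{I_\nu}u_\nu^{(j)}$ to within $h$. Put
$$
U_j^+=F+\sum_\nu\mathcal T_\nu(u_\nu-F).
$$
The supports have bounded overlap, so (A.17) gives (A.3). Moreover,
$$
(U_j^+)^{(j)}=\sum_\nu\chi_\nu\,(u_\nu^{(j)}-p_\nu),
$$
where $|p_\nu|\le Ch^{-j}\sigma(h)\le Ch$ on $I_\nu$. On $\Omega$, $\max_{I_\nu}u_\nu^{(j)}\le\max_{I_\nu}u^{(j)}+h$. This proves the first inequality of (A.4). For $U_j^-$, maximize the minimum instead. ∎

### Proof of Lemma 2

For continuous functions $p\le q$, define
$$
\omega_{p,q}(a,x)=\int_a^xq\quad(a\le x),\qquad \omega_{p,q}(a,x)=-\int_x^ap\quad(a\ge x).
$$
This function satisfies the triangle inequality. Hence, for any function $D$, the infimum $\inf_a\{D(a)+\omega_{p,q}(a,x)\}$, when finite, is the greatest minorant of $D$ whose derivative lies in $[p,q]$. It is periodic when $D,p,q$ are periodic.

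*Step 1: An upper bound for slopes.* Put $L_1=L^{[6h]}+4t$, $M_1=M^{[6h]}$, $m_1=m_{[6h]}$, and $\omega=\omega_{m_1,M_1}$. Define
$$
S=K_h*F',\qquad A(x)=\inf_a\{L_1(a)+\omega(a,x)\}.
$$
For $a\le x$ and $|z|\le h$,
$$
\begin{aligned}
S(x+z)&\le K_h*(Q^+)'(a+z)+\omega(a,x)+t\\
&\le K_h*(P^+)'(a+z)+\omega(a,x)+3t\\
&\le L_1(a)+\omega(a,x)-t .
\end{aligned}
$$
For $a\ge x$, the same holds with $Q^-$ in place of $Q^+$. Thus $A$ is finite, and
$$
S\le A,\qquad K_h*(Q^\pm)'(x+z)\le A(x)\quad(|z|\le h). \tag{A.18}
$$

*Step 2: Short increments.* Let $I=[x_0-h,x_0+h]$ and $[\alpha,\beta]=[x_0-3h,x_0+3h]$, and put $\lambda=\max_{[\alpha,\beta]}A$. We show that
$$
F(y)-F(x)\le\lambda(y-x)+4b\qquad(x\le y\text{ in }I). \tag{A.19}
$$
It suffices to split $I$ into at most two intervals, on each of which one of $P^+,Q^+,Q^-$ has slope at most $\lambda$. There are three cases.

First, suppose that $A=L_1$ somewhere in $[\alpha,\beta]$. Then $(P^+)'\le\lambda$ throughout $I$.

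Second, suppose that $M_1<0$ somewhere in $[\alpha,\beta]$. Then $Q^+$ is concave on $[\alpha,\beta]$. Its slope on $I$ is at most $K_h*(Q^+)'(\alpha+h)$, which is at most $\lambda$ by (A.18). If instead $m_1>0$ somewhere, use convexity of $Q^-$ and its average slope at $\beta-h$.

In the remaining case, $A<L_1$ and $m_1\le0\le M_1$ on $[\alpha,\beta]$. By compactness, $L_1-A\ge\delta>0$ there. For $a\in[\alpha,\beta]$ we then have $L_1(a)+\omega(a,x)\ge A(x)+\delta$, so such $a$ can be omitted from the infimum defining $A$. It follows that
$$
A(x)=\min\{A(\alpha)+\omega(\alpha,x),\ A(\beta)+\omega(\beta,x)\}\qquad(\alpha\le x\le\beta).
$$
By (A.18), $(Q^+)'\le A(\alpha)$ at some point of $[\alpha,\alpha+2h]$. Likewise $(Q^-)'\le A(\beta)$ at some point of $[\beta-2h,\beta]$. Using $m_1\le0\le M_1$, we obtain, for $x\in I$,
$$
(Q^+)'(x)\le A(\alpha)+\omega(\alpha,x),\qquad (Q^-)'(x)\le A(\beta)+\omega(\beta,x).
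$$
The first bound is nondecreasing, so it is at most $\lambda$ on an initial segment of $I$, possibly empty. On the rest of $I$ the second bound equals $A$, which is at most $\lambda$. This proves (A.19).

*Step 3: All increments.* Put $\Lambda=A^{[4h]}$, $m_2=m_{[10h]}$, and $M_2=M^{[10h]}$. As a supremum of translates of $A$, the function $\Lambda$ has derivative in $[m_2,M_2]$. Also $S\le\Lambda\le L^{[10h]}+4t$, and in Step 2 we have $\Lambda\ge\lambda$ on $I$.

With $\chi_\nu=K(\cdot/h-\nu)$, write
$$
F(y)-F(x)=\sum_\nu\int_x^y\chi_\nu F'.
$$
If $\chi_\nu$ is supported in $[x,y]$, its term equals $hS(\nu h)$, which is at most $\int\chi_\nu\Lambda$. At most four other terms are nonzero. For each of them, the upper level sets of $\chi_\nu1_{[x,y]}$ are intervals. Integrating (A.19) over the levels in $[0,1]$ bounds the term by $\int_x^y\chi_\nu\Lambda+4b$.

Now repeat Steps 1–3 with all signs reversed. This gives a periodic $\Gamma$ with derivative in $[m_2,M_2]$ and $l_{[10h]}-4t\le\Gamma\le S$. Altogether,
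$$
\int_x^y\Gamma-16b\le F(y)-F(x)\le\int_x^y\Lambda+16b\qquad(x\le y). \tag{A.20}
$$

*Step 4: Three envelopes.* Let $g_0$ be the greatest minorant of $F$ with derivative in $[\Gamma,\Lambda]$. By (A.20), $F-16b\le g_0\le F$.

Let $g_1$ be the least majorant of $g_0$ with $g_1''\le M_2$ in the sense of distributions. Equivalently, if $\Psi''=M_2$, then $g_1-\Psi$ is the least concave majorant of $g_0-\Psi$. The function $Q^++b$ is a competitor, so $g_1$ exists and is at most $F+2b$. It is periodic by uniqueness. It touches $g_0$ in every period, since otherwise it could be lowered by a constant.

This operation preserves the slope bounds. At a contact point $z$,
$$
g_1'(z+)\ge\Gamma(z),\qquad g_1'(z-)\le\Lambda(z).
$$
On a component $(z_1,z_2)$ of the complement of the contact set, $(g_1-\Psi)'$ is constant. This constant lies between $(\Gamma-\Psi')(z_1)$ and $(\Lambda-\Psi')(z_2)$. Both $\Gamma-\Psi'$ and $\Lambda-\Psi'$ are nonincreasing, so $\Gamma\le g_1'\le\Lambda$ throughout the component.

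Finally, let $g_2$ be the greatest minorant of $g_1$ with $g_2''\ge m_2$. Here $Q^--17b$ is a competitor, so $\|g_2-F\|_\infty\le18b$. The preceding argument, with signs reversed, shows that $g_2$ is periodic and that $\Gamma\le g_2'\le\Lambda$ almost everywhere.

It remains to check that $g_2''\le M_2$. Where $g_2=g_1$, the function $g_2-\Psi$ inherits a supporting line from above from the concave function $g_1-\Psi$. Near any other point, its second derivative is $m_2-M_2\le0$. A continuous function with a local supporting line from above at every point is concave. Hence $m_2\le g_2''\le M_2$.

Take $g=K_\rho*g_2$, with $\rho\le h$ so small that $\|g-g_2\|_\infty\le b$. This function has all the stated properties. ∎
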